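\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Nonlinear Weighting of Multi-View Data: the Exact Gap to the Bayes Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many data sets consist of several views that are independent given a $k$ dimensional hidden state. Lu and Foster showed that three unlabeled views yield $k$ features that are as good as the best linear predictor built from all the views. We remove the restriction to linear predictors. Under their assumptions, $k$ features match the best sum of arbitrary functions that each omit one view. We then compare with the Bayes predictor, which the unlabeled distribution does not determine. If view $i$ has noise level $\eps_i$, measured by a $\chi^2$ divergence, then $k$ explicit features have relative excess risk at most $\prod_i(1-\eps_i)$. This is the exact minimax value, even against methods that may use many more features. For targets that are polynomial in the hidden state, the exact value is a tail probability of a sum of Bernoulli variables. With $m$ views our gap is exponentially small in $m$, whereas every combination of leave-one-view-out predictors can lose order $1/m$. Finally, a polynomial time algorithm competes with any bounded nonlinear dictionary at the rate $1/n$ from $n$ unlabeled examples, once there are order $\log^3 n$ noisy views.
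\end{abstract}

\section{Introduction}
A document, or a word in its context, can be split into views that are roughly independent given a hidden state of small dimension $k$. Unlabeled data can then be used to compress the views before any label is seen. With two views, Canonical Correlation Analysis (CCA) gives $2k$ features that lose nothing for linear regression \cite{fkz}. Lu and Foster \cite{lf} showed that a third view reveals how the views should be weighted, and reduced the number of features to $k$.

Their benchmark is the best \emph{linear} predictor, which gives each view the same weight in every example. This benchmark can be very weak.

\begin{example}
Let $H\sim N(0,1)$. Each of three views independently equals $H$ with probability $0.9$, and $H$ plus $N(0,10^4)$ noise otherwise. The assumptions of \cite{lf} hold, and the best linear predictor of $H$ has square loss $1000/1003$. The predictor $X^1\one\{X^1=X^2\}$ has loss $0.19$.
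\end{example}

Later work obtains nonlinear features in two main ways. The first holds out a view and predicts it from the others. This idea appears in \cite{krutchkoff} and underlies \cite{n2s,llsz}. Tosh, Krishnamurthy and Hsu \cite{tkh} show that contrastive features of one view approach the Bayes risk, up to terms measuring the loss from using either view alone. Ignatiadis et al.\ \cite{aurora} average the leave-one-out regressions of $m$ replicates. Their bound contains a data splitting error, which is of order $m^{-4}$ in their normal example. Steinhardt and Liang \cite{sl} estimate risks without labels for models that combine three views additively. All these predictors are built from pieces that miss at least one view.

The second way uses much more structure. One may seek to identify the whole model when the hidden state is finite \cite{amr,aghkt}, the noise is additive and independent of the state \cite{kotlarski}, or certain conditional expectation operators are injective \cite{hs}. One may also assume a known noise family \cite{unsure}. The model of \cite{lf} has none of this structure. Its Bayes predictor is not determined by the unlabeled distribution, as is already seen in the binomial example of Robbins \cite{robbins}.

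We determine how much can be learned in spite of this.
\begin{itemize}
\item Under the assumptions of \cite{lf} alone, $k$ features match the best predictor of the form $u_1(X^2,X^3)+u_2(X^1,X^3)+u_3(X^1,X^2)$, and likewise for $m$ views (Theorem \ref{t:omit}). The result of \cite{lf} is the linear case.
\item Our main result compares with \emph{all} predictors. If view $i$ has noise level $\eps_i$, then $k$ features come within $\prod_i(1-\eps_i)$ of the Bayes risk, relative to the size of the signal (Theorem \ref{t:main}). No unsupervised method has a better guarantee (Theorem \ref{t:lower}). Both statements extend to polynomial targets.
\item Holding out a view cannot give this guarantee. In one model our excess risk is at most $2^{-m}$, while every sum of functions that each miss a view loses at least $1/(9m)$ (Theorem \ref{t:sep}).
\item Replacing views at random, with suitable signed weights, gives an efficient algorithm with a finite sample bound (Theorem \ref{t:sample} and Corollary \ref{c:rate}).
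\end{itemize}

Several tools are borrowed. The alignment of views is the symmetrization step of spectral methods \cite{aghkt}. Random replacement of inputs is used in self-supervised denoising \cite{n2s}. Extrapolating in the amount of added noise is the idea of SIMEX \cite{simex}, and similar trade-offs between bias and the size of signed weights occur in population recovery \cite{psw}. We also use the orthogonal expansion of \cite{es} and secret sharing \cite{shamir}. Exponentially shrinking bounds on unidentified quantities are known for average effects in panel data \cite{cfhn}. To our knowledge, the weighting formula below and the exact minimax value are new.

Section 2 gives the model and two preparatory lemmas. Section 3 constructs the features from the unlabeled distribution, and Section 4 from a sample. Section 5 proves the lower bounds. Section 6 is a summary.

\section{Preliminary}
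\subsection{Model Set Up}
We observe $X=(X^1,\dots,X^m)$ with $m\ge3$ and $X^i\in\R^{d_i}$. Its law is $P$. The target is $Y\in\R$, with $\E Y^2<\infty$. The hidden state $H\in\R^k$ has an invertible second moment matrix, which we normalize to $\E[HH^\top]=I$. For $J\subseteq[m]=\{1,\dots,m\}$, let $X^{-J}$ be the views outside $J$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm.

Let $\G$ be one of two spaces of functions on $\R^k$. In the \emph{linear case}, which is the setting of \cite{lf}, $\G$ consists of the linear forms, $\dim\G=k$, and we put $\ell=1$. In the \emph{polynomial case}, $\G$ consists of all polynomials of degree at most $\ell$, where $1\le\ell\le m$, and $\dim\G=\binom{k+\ell}{\ell}$. The views have finite moments of order $2\ell$.

\begin{assumption}[Conditional Independence]\label{a1}
Given $H$, the variables $Y,X^1,\dots,X^m$ are independent.
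\end{assumption}
\begin{assumption}[Conditional Means]\label{a2}
$\E[X^i|H]=M_iH$ for some matrices $M_i$, and $\E[Y|H]=g(H)$ for some $g\in\G$.
\end{assumption}
\begin{assumption}[Full Rank]\label{a3}
Every $M_i$ has rank $k$.
\end{assumption}

The law of $H$ and the laws $P_i(\cdot|h)$ of the views given $H=h$ are unknown and otherwise arbitrary. To compare with the Bayes predictor we need one number for each view.

\begin{assumption}[Noise Level]\label{a4}
We are given numbers $\eps_i\in[0,1)$ and probability distributions $Q_i$ on $\R^{d_i}$. Whenever $\eps_i>0$, the distribution $Q_i$ has a jointly measurable density $L_i(x,h)$ with respect to $P_i(\cdot|h)$, and $L_i=L_i(X^i,H)$ satisfies
\[
\E[L_i^2|H]\le 1/\eps_i .
\]
\end{assumption}

Equivalently, $\chi^2(Q_i\,\|\,P_i(\cdot|h))\le1/\eps_i-1$. The assumption is empty when $\eps_i=0$, and it stays true when $\eps_i$ is decreased. It holds if $P_i(\cdot|h)\ge\eps_iQ_i$, since then $L_i\le1/\eps_i$ and $\E[L_i|H]=1$. An example is a topic model, with any prior on the topic proportions, in which each word has probability $\eps_i$ of coming from a background distribution. The assumption also holds for $X^i|H\sim N(M_iH,I)$ with $H$ bounded, taking $Q_i=N(0,I)$ and $\eps_i=\exp(-\sup|M_iH|^2)$.

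For a feature vector $\phi(X)$ with square integrable coordinates, put
\[
\risk(\phi)=\min_b\E\big(Y-b^\top\phi(X)\big)^2,\qquad \risk^*=\E\big(Y-\E[Y|X]\big)^2 .
\]
Assumptions \ref{a1} and \ref{a2} give $\E[Y|X]=\E[g(H)|X]$. Hence for every $u\in L^2(P)$,
\begin{equation}\label{e:excess}
\E(Y-u(X))^2-\risk^*=\big\|\E[g(H)|X]-u(X)\big\|^2 .
\end{equation}

\subsection{Aligning the Views}
We first put all views on a common scale. This is where three views are needed.

\begin{lemma}\label{l:align}
There are linear functions $Z^i\in\R^k$ of $X^i$, determined by $P$, and an invertible matrix $N_1$ such that $\E[Z^i|H]=N_1H$ for all $i$.
\end{lemma}
\begin{proof}
For $j\ne i$, the matrix $\E[X^iX^{j\top}]=M_iM_j^\top$ has the same range as $M_i$. Let the columns of $U_i$ be a basis of this range, and put $V^i=U_i^\top X^i$. Then $\E[V^i|H]=N_iH$ with $N_i=U_i^\top M_i$ invertible, and $\Sigma_{i,j}:=\E[V^iV^{j\top}]=N_iN_j^\top$ for $i\neq j$. Put $j(2)=3$, $j(i)=2$ for $i\ge3$, and
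\begin{equation}\label{e:align}
A_1=I,\qquad A_i=\Sigma_{1,j(i)}\Sigma_{i,j(i)}^{-1}\quad(i\ge2).
\end{equation}
Then $A_i=N_1N_i^{-1}$, so $Z^i=A_iV^i$ works.
\end{proof}

The space $\G$ is invariant under invertible linear maps. Until the end of Section 3 we therefore rename $N_1H$ as $H$ and drop the normalization, so that $\E[Z^i|H]=H$.

Let $J=\{i_1<i_2<\cdots\}$ have at least $\ell$ elements. For $g\in\G$, define the observable variable $g_J$ by replacing each monomial $h_{a_1}\cdots h_{a_r}$ of $g$, with $a_1\le\dots\le a_r$, by $Z^{i_1}_{a_1}\cdots Z^{i_r}_{a_r}$. In the linear case $g_J=g(Z^{\min J})$.

\begin{lemma}\label{l:surrogate}
The variable $g_J$ is square integrable, is linear in $g$, and satisfies $\E[g_J|H,X^{-J}]=g(H)$.
\end{lemma}
\begin{proof}
Linearity is clear, and square integrability follows from H\"older's inequality. Given $H$, the factors of each product are independent of one another and of $X^{-J}$, and $Z^i_a$ has mean $H_a$.
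\end{proof}

\section{Optimal Nonlinear Weighting via Three or More Views}
We state both results and then prove them. In each, the features do not depend on the target $Y$.

\begin{theorem}\label{t:omit}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $\cS$ be the closed span in $L^2(P)$ of any family of functions that each omit at least $\ell$ views. There is a vector $\phi$ of $\dim\G$ features, determined by $P$ and the family, such that for every target,
\[
\risk(\phi)=\min_{u\in\cS}\E(Y-u(X))^2 .
\]
\end{theorem}

In the linear case with $m=3$, taking the family of coordinates of $X$ gives the result of \cite{lf}. Taking all functions of two views gives a stronger guarantee with the same $k$ features and the same assumptions.

For the main theorem, let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means $\eps_1,\dots,\eps_m$, and put
\[
\omega_\ell=\Pr(\xi_1+\dots+\xi_m<\ell),\qquad\text{so that}\qquad\omega_1=\prod_{i=1}^m(1-\eps_i).
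\]

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a1}--\ref{a4} hold. The algorithm in Table \ref{tab:pop} computes from $P$ and $(Q_i,\eps_i)_{i\le m}$ a vector $\phi$ of $\dim\G$ features such that for every target,
\[
\risk(\phi)-\risk^*\le\omega_\ell\,\E\big[g(H)^2\big].
\]
In the linear case, $k$ features thus come within $\prod_i(1-\eps_i)\,\E Y^2$ of the Bayes risk.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:omit}]
If $u\in L^2(P)$ omits the views in $J$ and $|J|\ge\ell$, Lemma \ref{l:surrogate} gives $\E[g(H)u]=\E[g_Ju]$. So $P$ determines the continuous functional $u\mapsto\E[g(H)u]$ on a dense subspace of $\cS$, and hence on $\cS$. It therefore determines the Riesz representer $\phi_g\in\cS$, which is the projection of $\E[g(H)|X]$ on $\cS$. By \eqref{e:excess}, $\phi_g$ is the best predictor in $\cS$. Since $\phi_g$ is linear in $g$, it suffices to take as features the $\phi_g$ for $g$ in a basis of $\G$.
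\end{proof}

This argument fails for a function of all the views, because no view is left to stand in for $H$. We free some views by replacing them. Let $\tilde X\sim Q_1\otimes\dots\otimes Q_m$ be independent of everything else. Let $X^{[J]}$ be $X$ with $X^i$ replaced by $\tilde X^i$ for all $i\in J$. Given $H$, this multiplies the law of $X$ by the unknown factor $L_J=\prod_{i\in J}L_i$. We look for a signed combination of these factors that is close to $1$ whatever the model is.

Call $J$ \emph{admissible} if $|J|\ge\ell$ and $\eps_i>0$ for all $i\in J$. For real weights $w=(w_J)$ on the admissible sets, put
\[
R_w=1-\sum_Jw_JL_J,\qquad\beta(w)^2=\operatorname*{ess\,sup}\E[R_w^2|H].
\]

\begin{lemma}\label{l:change}
For admissible $J$, the law of $X^{[J]}$ has a density $r_J$ with respect to $P$. For $g\in\G$, the function
\begin{equation}\label{e:phi}
\phi_g=\sum_Jw_J\,r_J(X)\,\E[g_J|X^{-J}]
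\end{equation}
satisfies $\|\E[g(H)|X]-\phi_g\|\le\beta(w)\|g(H)\|$. Moreover, for bounded $u$,
\begin{equation}\label{e:bias}
\Big|\E[g(H)u(X)]-\sum_Jw_J\E[g(H)u(X^{[J]})]\Big|\le\beta(w)\,\|g(H)\|\,\|u(X)\|.
\end{equation}
\end{lemma}
\begin{proof}
Given $H$, both $X$ and $X^{[J]}$ have product laws, and the second has density $L_J$ with respect to the first. So for bounded $u$,
\begin{equation}\label{e:change}
\E[u(X^{[J]})|H]=\E[L_Ju(X)|H].
\end{equation}
Taking expectations shows that $r_J=\E[L_J|X]$ is the required density. Put $f_J=\E[g_J|X^{-J}]$, which equals $\E[g(H)|X^{-J}]$ by Lemma \ref{l:surrogate}. The vector $X^{[J]}$ is a function of $X^{-J}$ and $\tilde X$, and it agrees with $X$ outside $J$. Therefore
\[
\E[g(H)L_Ju(X)]=\E[g(H)u(X^{[J]})]=\E[f_Ju(X^{[J]})]=\E[r_Jf_Ju(X)].
\]
This says that $\E[g(H)L_J|X]=r_Jf_J$. Summing over $J$,
\[
\E[g(H)|X]-\phi_g=\E[g(H)R_w|X].
\]
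The right side has norm at most $\|g(H)R_w\|\le\beta(w)\|g(H)\|$. By \eqref{e:change}, the left side of \eqref{e:bias} is $|\E[g(H)R_wu(X)]|$, and the Cauchy--Schwarz inequality gives the bound.
\end{proof}

It remains to choose the weights. For a single view, $\E[(1-\alpha L_i)^2|H]\le1-2\alpha+\alpha^2/\eps_i$. The right side is smallest at $\alpha=\eps_i$, where it equals $1-\eps_i$. By conditional independence these gains multiply. The next lemma is the version for general $\ell$.

\begin{lemma}\label{l:weights}
The weights
\begin{equation}\label{e:w}
w_J=(-1)^{|J|-\ell}\binom{|J|-1}{\ell-1}\prod_{i\in J}\eps_i
\end{equation}
satisfy $\beta(w)^2\le\omega_\ell$.
\end{lemma}
\begin{proof}
By inclusion--exclusion, the multilinear polynomial
\[
F(y)=1-\sum_{|J|\ge\ell}(-1)^{|J|-\ell}\binom{|J|-1}{\ell-1}\prod_{i\in J}y_i
\]
equals $\one\{\sum_iy_i<\ell\}$ on $\{0,1\}^m$. We have $R_w=F(\eps_1L_1,\dots,\eps_mL_m)$, where $\eps_iL_i$ means $0$ if $\eps_i=0$. Given $H$, the variables $\eps_iL_i$ are independent, with mean $\eps_i$ and variance at most $\eps_i(1-\eps_i)$. Expand $F(y)=\sum_Sc_S\prod_{i\in S}(y_i-\eps_i)$. The terms are orthogonal for any independent inputs with means $\eps_i$. Hence
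\[
\E[R_w^2|H]\le\sum_Sc_S^2\prod_{i\in S}\eps_i(1-\eps_i)=\E F(\xi_1,\dots,\xi_m)^2=\omega_\ell.\qedhere
\]
\end{proof}

\begin{table}[!ht]
\centering
\begin{tabular}{|l|p{9.6cm}|}
\hline
&\textbf{Algorithm: Optimal Nonlinear Weighting}\\\hline
Step 1& Compute the aligned views $Z^i$ by \eqref{e:align}.\\\hline
Step 2& For each admissible $J$, compute the density ratio $r_J$ and, for $g$ in a basis of $\G$, the regression $\E[g_J|X^{-J}]$.\\\hline
Step 3& Combine them by \eqref{e:phi} with the weights \eqref{e:w}. Output the $\phi_g$.\\\hline
\end{tabular}
\caption{Computing the features from the unlabeled distribution}\label{tab:pop}
\end{table}

\begin{proof}[Proof of Theorem \ref{t:main}]
Every step of the algorithm uses only $P$, the $Q_i$ and the $\eps_i$. The map $g\mapsto\phi_g$ is linear, so $\phi_g$ lies in the span of the output for every $g\in\G$. Now apply \eqref{e:excess} and Lemmas \ref{l:change} and \ref{l:weights}.
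\end{proof}

\begin{remark}
In the linear case, if $P$ and $Q_i$ have densities $p$ and $q_i$, the features are
\[
\phi(x)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\frac{p(x^{-J})\prod_{i\in J}\eps_iq_i(x^i)}{p(x)}\;\E[Z^{\min J}|X^{-J}=x^{-J}].
\]
As in \cite{lf}, several estimates of the hidden state are weighted into one. Here the weights have signs and change from one example to the next. The features of Theorems \ref{t:omit} and \ref{t:main} differ in general. Concatenating them gives both guarantees with $2k$ features.
\end{remark}

\section{Guarantees On Finite Samples}
Table \ref{tab:pop} involves density ratios and exponentially many sets. We now avoid both. We treat the linear case, restore the normalization $\E[HH^\top]=I$, and write $g(H)=a^\top H$.

Fix a dictionary $\psi(x)\in\R^p$, whose coordinates may depend on all the views. Assume that $\Gamma=\E[\psi(X)\psi(X)^\top]$ is invertible and that $\psi(x)^\top\Gamma^{-1}\psi(x)\le K$ for all $x$. Fix also linear reductions $V^i\in\R^k$ of the views, for instance from CCA on separate data. Write $\E[V^i|H]=N_iH$, and assume that for some $\rho>0$ and $\mu\geq k$,
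\[
\E[V^iV^{i\top}]\preceq I,\qquad\sigma_{\min}(N_i)\ge\rho,\qquad\E|V^i|^4\le\mu .
\]
Jensen's inequality gives $\|N_i\|_\op\le1$, so $\rho\le1$.

Let $w\neq0$ be weights on the nonempty subsets of $[m]$, and let $\Lambda=\max(1,\|w\|_1)$. We say that $w$ has \emph{bias at most $\beta$} if \eqref{e:bias} holds, with $\beta$ in place of $\beta(w)$, for all linear forms $g$ and all $u$ in the span of $\psi$.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|p{9.6cm}|}
\hline
&\textbf{Algorithm: Weighting by Random Replacement}\\\hline
Step 1& On $n$ unlabeled examples, compute $\hat A_i$ by \eqref{e:align} with empirical moments. Put $\hat Z^i=\hat A_iV^i$.\\\hline
Step 2& For each of $n$ further examples, draw $J$ with probability $|w_J|/\|w\|_1$, draw $\tilde X$, and form $X^{[J]}$.\\\hline
Step 3& Over these examples, let $\hat\Gamma$ be the average of $\psi(X)\psi(X)^\top$, and let $\hat\Theta$ be the average of $\|w\|_1\operatorname{sign}(w_J)\,\psi(X^{[J]})(\hat Z^{\min J})^\top$.\\\hline
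Step 4& Output the $k$ features $\hat\phi(x)=\hat\Theta^\top\hat\Gamma^{-1}\psi(x)$.\\\hline
\end{tabular}
\caption{Computing the features from an unlabeled sample}\label{tab:sample}
\end{table}

Below, $C$ denotes an absolute constant.

\begin{theorem}\label{t:sample}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $w$ has bias at most $\beta$. Let $\delta\in(0,1)$ and $n\ge\max\{8K\log(4p/\delta),\,16m\mu/(\rho^4\delta)\}$. With probability at least $1-\delta$, the output of Table \ref{tab:sample} satisfies, for all targets at once,
\[
\risk(\hat\phi)-\risk(\psi)\le C|a|^2\Big(\beta^2+\frac{\Lambda^2K\mu}{\rho^8\delta n}\Big).
\]
\end{theorem}
\begin{proof}
We discard four events, each of probability at most $\delta/4$.

\emph{Alignment.} The errors $e_{i,j}=\|\hat\Sigma_{i,j}-\Sigma_{i,j}\|_F$ satisfy $\E e_{i,j}^2\le\mu/n$. Only $m$ unordered pairs occur in \eqref{e:align}. By Markov's inequality, all their errors are at most $\rho^2/2$ outside a first event. Since $\sigma_{\min}(\Sigma_{i,j})\ge\rho^2$, we then have $\|\hat A_i\|_\op\le3/\rho^2$. Put $\Delta_i=N_1^{-1}\hat A_iN_i-I$, so $\Delta_1=0$. For $i\ge2$ and $j=j(i)$,
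\[
N_1\Delta_iN_j^\top=\hat A_i(\Sigma_{i,j}-\hat\Sigma_{i,j})+(\hat\Sigma_{1,j}-\Sigma_{1,j}),
\]
so $\|\Delta_i\|_\op\le3\rho^{-4}(e_{i,j}+e_{1,j})$. By Markov's inequality again, outside a second event,
\[
\nu^2:=\sum_J\frac{|w_J|}{\|w\|_1}\|\Delta_{\min J}\|_\op^2\le\frac{144\mu}{\rho^8\delta n}.
\]
We condition on a first sample outside these two events.

\emph{Regression.} The output is unchanged by an invertible linear map of $\psi$, so assume $\Gamma=I$ and $|\psi|^2\le K$. Let $\Theta=\E[\psi(X)H^\top]$. Then $\|\Theta\|_\op\le1$, and the best coefficient vector for predicting $Y$ from $\psi$ is $\Theta a$. The matrix $\bar D=\hat\Theta N_1^{-\top}-\hat\Gamma\Theta$ is the average of $n$ independent copies of
\[
D=\|w\|_1\operatorname{sign}(w_J)\,\psi(X^{[J]})(N_1^{-1}\hat Z^{\min J})^\top-\psi(X)\psi(X)^\top\Theta .
\]
Given $H$ and $J$, the vector $N_1^{-1}\hat Z^{\min J}$ is independent of $X^{[J]}$ and has mean $(I+\Delta_{\min J})H$. For unit vectors $\theta,v$ and $u=\theta^\top\psi$, this gives
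\[
\theta^\top\E[D]v=\sum_Jw_J\E\big[u(X^{[J]})\,v^\top(I+\Delta_{\min J})H\big]-\E[u(X)\,v^\top H].
\]
Hence $\|\E D\|_\op\le\beta+\Lambda\sqrt K\nu$. Also
\[
\E\|D\|_F^2\le18\Lambda^2Kk/\rho^6+2Kk\le20\Lambda^2K\mu/\rho^6 .
\]
So outside a third event, $\|\bar D-\E D\|_F^2\le80\Lambda^2K\mu/(\rho^6\delta n)$.

The matrix Chernoff bound \cite{tropp} states that an average of $n$ independent positive semidefinite $p\times p$ matrices, with mean $I$ and norm at most $K$, has an eigenvalue below $1/2$ with probability at most $pe^{-n/(8K)}$. So $\hat\Gamma\succeq I/2$ outside a fourth event.

Finally, take $b=N_1^{-\top}a$. Then $b^\top\hat\phi=(\Theta a+\hat\Gamma^{-1}\bar Da)^\top\psi$. Its risk exceeds $\risk(\psi)$ by $|\hat\Gamma^{-1}\bar Da|^2\le4\|\bar D\|_\op^2|a|^2$, and the bounds above finish the proof.
\end{proof}

\begin{remark}
Suppose that each coordinate of $\psi$ omits a view. Then $w_J=(-1)^{|J|+1}$ has bias zero, without Assumption \ref{a4}. Indeed, if $u$ omits view $i$, the terms of $\sum_{J\subseteq[m]}(-1)^{|J|}u(X^{[J]})$ cancel in the pairs $J,J\cup\{i\}$ with $i\notin J$. With three views $\Lambda=7$, so for such a dictionary the guarantee of Theorem \ref{t:omit} is reached at rate $1/n$.
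\end{remark}

For a general dictionary we need small bias and small $\Lambda$ together. The weights \eqref{e:w} have exponentially large $\Lambda$. Instead, we replace each view with a small probability $z$ and extrapolate to $z=0$. Let $T_s$ be the Chebyshev polynomial, defined by $T_s(\cos\vartheta)=\cos s\vartheta$.

\begin{lemma}\label{l:cheb}
Suppose Assumption \ref{a4} holds with all $\eps_i\ge\eps$. For every integer $1\le s\le10^{-5}\eps m$ there are explicit weights $w_J$, depending on $J$ only through $|J|$, such that
\[
\beta(w)^2\le4^{-s},\qquad\|w\|_1\le6\exp\big(180\,s^{3/2}/\sqrt{\eps m}\big).
\]
\end{lemma}
\begin{proof}
Let $E_j$ be the $j$th elementary symmetric polynomial in $L_1-1,\dots,L_m-1$, and put
\[
G(z)=\prod_{i=1}^m(1-z+zL_i)=\sum_{J\subseteq[m]}z^{|J|}(1-z)^{m-|J|}L_J=\sum_{j=0}^mz^jE_j .
\]
Given $H$, the $E_j$ are orthogonal, and $\E[E_j^2|H]\le\binom mj\eps^{-j}\le(m/\eps)^j/j!$. Set
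\[
z_+=\frac1{10}\sqrt{\frac{s\eps}m},\qquad t=2+\frac{36s^2}{mz_+},\qquad z_-=\frac tm,\qquad r=\sqrt{\frac{z_-}{z_+}} .
\]
Then $z_+<1$ and $r^2=20/\sqrt{s\eps m}+3600s/(\eps m)\le1/4$.

Let $z_0,\dots,z_s$ be the points $\cos(i\pi/s)$, mapped affinely from $[-1,1]$ to $[z_-,z_+]$. Let $\lambda_i$ be the Lagrange coefficients for evaluation at $0$, so that $\sum_i\lambda_iz_i^j=\one\{j=0\}$ for $0\le j\le s$. The $\lambda_i$ alternate in sign, as do the values $\pm1$ of the rescaled $T_s$ at the nodes. Therefore
\[
\Lambda_0:=\sum_i|\lambda_i|=T_s\Big(\frac{z_++z_-}{z_+-z_-}\Big)\le\Big(\frac{1+r}{1-r}\Big)^s\le\min(3^s,e^{3sr}).
\]
The choice of $t$ gives $3sr\le t/2$, so $\Lambda_0\le e^{t/2}$. It follows that $\theta=\sum_i\lambda_i(1-z_i)^m$ satisfies $|\theta|\le\Lambda_0e^{-t}\le1/2$. For $J\neq\emptyset$ define
\[
w_J=\frac1{1-\theta}\sum_i\lambda_iz_i^{|J|}(1-z_i)^{m-|J|}.
\]
Then $\|w\|_1\le2\Lambda_0\le2e^{t/2}$, and $t/2=1+180s^{3/2}/\sqrt{\eps m}$. This proves the second claim. Moreover,
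\[
(1-\theta)R_w=1-\sum_i\lambda_iG(z_i)=-\sum_{j>s}\Big(\sum_i\lambda_iz_i^j\Big)E_j .
\]
Since $mz_+^2/\eps=s/100$ and $j!\ge(j/e)^j$, orthogonality gives
\[
\E[R_w^2|H]\le4\Lambda_0^2\sum_{j>s}\frac{(s/100)^j}{j!}\le4\cdot9^s\sum_{j>s}36^{-j}\le4^{-s}.\qedhere
\]
\end{proof}

With these weights $J$ is sampled by first drawing its size, so Table \ref{tab:sample} takes polynomially many arithmetic operations, draws from the $Q_i$ and evaluations of $\psi$. Taking $s=\lceil\log n\rceil$ and using Lemma \ref{l:change} gives the following.

\begin{corollary}\label{c:rate}
Suppose Assumptions \ref{a1}--\ref{a4} hold with all $\eps_i\ge\eps$, that $n$ is as in Theorem \ref{t:sample}, and that $\eps m\ge10^5\lceil\log n\rceil$. With probability at least $1-\delta$, for all targets,
\[
\risk(\hat\phi)-\risk(\psi)\le\frac{C|a|^2\mu}{\rho^8\delta}\cdot\frac Kn\cdot\exp\Big(\frac{C(\log n)^{3/2}}{\sqrt{\eps m}}\Big).
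\]
\end{corollary}

The last factor is bounded if $\eps m\ge\log^3n$, and it is $n^{o(1)}$ if $\eps m/\log n\to\infty$. In the first case, for fixed $\mu,\rho,\delta$ and $K=O(p)$, the rate is $p/n$. This is the usual rate of least squares on $\psi$ with $n$ \emph{labeled} examples, although only $k$ coefficients remain to be fitted with labels.

\section{Lower Bounds On Constructed Models}
We show that the constant of Theorem \ref{t:main} is exact, and that holding out views cannot reach it.

\begin{theorem}\label{t:lower}
Fix $k\geq1$, $m\ge3$, the space $\G$, numbers $\eps_i\in[0,1)$, an integer $p\geq1$ and $\eta>0$. There are finitely many models satisfying Assumptions \ref{a1}--\ref{a4}, with $|Y|\le1$ and with the same $P$ and $Q_i$, such that every vector $\phi$ of $p$ features has
\[
\risk(\phi)-\risk^*\ge\omega_\ell-\eta
\]
in at least one of them.
\end{theorem}

Since $\E[g(H)^2]\le1$ in these models, $\omega_\ell$ is the minimax value of $(\risk(\phi)-\risk^*)/\E[g(H)^2]$ over unsupervised methods, for every fixed number $p\ge\dim\G$ of features. If all $\eps_i=0$, then $\omega_\ell=1$. So Assumptions \ref{a1}--\ref{a3} alone allow no nontrivial uniform bound on this ratio.

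\begin{theorem}\label{t:sep}
For every $m\ge3$ there is a model in the linear case, with $k=1$, $|Y|\le1$ and all $\eps_i=1/2$, in which the feature of Theorem \ref{t:main} has $\risk(\phi)-\risk^*\le2^{-m}$, while
\[
\E\Big(Y-\sum_{i=1}^mu_i(X^{-\{i\}})\Big)^2-\risk^*\ge\frac1{9m}
\]
for all square integrable $u_1,\dots,u_m$.
\end{theorem}

Both theorems use one construction. Its parameters are a threshold $t\in[m]$, an integer $N$, signs $\sigma\in\{\pm1\}^N$, and small numbers $\kappa,\gamma>0$.

Draw a tag $\tau$ uniformly from $[N]$ and an independent fair sign $B$. Fix a prime $q>m$. Draw a polynomial over $\mathbb F_q$ of degree less than $t$, with constant term $B$ and independent uniform other coefficients. The \emph{share} $S_i$ is its value at $i$. By interpolation, any $t$ shares determine $B$, and any $t-1$ shares are jointly independent of $B$ \cite{shamir}. Let $W$ consist of the tag and the polynomial, and put $c=(\sin\kappa)/\kappa$.

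\begin{lemma}\label{l:hidden}
There is a random variable $H\in[-1,1]$ such that:
\begin{enumerate}
\item[(a)] $W$ is a function of $H$;
\item[(b)] for $j\le m$, $\E[H^j|W]$ is a function of $\sigma_\tau B$; this function is the same for all $\sigma$, and is constant if $j<\ell$;
\item[(c)] $\E[T_\ell(H)|W]=c\,\sigma_\tau B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be uniform on $\{0,\dots,\ell-1\}$ and $U$ uniform on $[-\kappa,\kappa]$, independent of each other and of $W$. Put
\[
H_0=\cos\frac{2\pi I+\pi\one\{\sigma_\tau B=-1\}+U}{\ell}.
\]
Averaging over $I$ gives $\E[T_j(H_0)|W]=0$ for $1\le j<\ell$. Also $T_\ell(H_0)=\sigma_\tau B\cos U$. So $H_0$ satisfies (b) and (c), and its conditional laws have no atoms.

We use the Richter--Tchakaloff theorem \cite{bt}: given a probability measure concentrated on a measurable set $\Omega$, and finitely many integrable functions, some probability measure supported on finitely many points of $\Omega$ gives these functions the same integrals. Go through the finitely many values of $W$ in turn. Replace each conditional law of $H_0$ by a finitely supported law with the same first $m$ moments, taking $\Omega$ to be $[-1,1]$ minus the points already used. This preserves (b) and (c). The supports are disjoint, which gives (a).
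\end{proof}

Put $Y=T_\ell(H)$. Each view chooses one of three modes, independently of everything else:
\begin{itemize}
\item with probability $\eps_i$ it is \emph{blank};
\item with probability $\gamma$ it is a \emph{probe}, and shows a fresh random sign with conditional mean $H$;
\item with probability $1-\eps_i-\gamma$ it shows the pair $(\tau,S_i)$.
\end{itemize}
We encode the view as $X^i\in\R^2$. The first coordinate is the sign shown by a probe, and $0$ in the other modes. The second is a positive integer code of what is shown, multiplied by an independent fair sign.

Assumption \ref{a1} holds by (a). Since $\E[X^i|H]=(\gamma H,0)^\top$, Assumptions \ref{a2} and \ref{a3} hold with $k=1$, after rescaling $H$. Assumption \ref{a4} holds with $Q_i$ the law of an encoded blank and $L_i=\one\{\text{view $i$ is blank}\}/\eps_i$. On the event that there is no probe, (c) gives
\begin{equation}\label{e:bayes}
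\E[Y|X]=c\,\sigma_\tau B\,\one\{\text{at least $t$ shares are shown}\}.
\end{equation}
For $k>1$, append $k-1$ independent fair signs to $H$. Let a probe show them in $k-1$ further coordinates, which are $0$ in the other modes. The assumptions, \eqref{e:bayes} and the argument below are unaffected.

\begin{proof}[Proof of Theorem \ref{t:lower}]
Take $t=m-\ell+1$, with one model for each $\sigma$.

We first check that $P$ does not depend on $\sigma$. Condition on $\tau$ and the modes, and let $j$ be the number of probes. Given $W$, the probability that the probes show given signs $\zeta_i$ is $\E[\prod_i(1+\zeta_iH)/2\mid W]$, the mean of a polynomial of degree $j$. If $j<\ell$, then by (b) it depends on neither $W$ nor $\sigma$. If $j\ge\ell$, at most $t-1$ shares are shown. Then $\sigma_\tau B$ is a fair sign independent of those shares, and by (b) the probability depends only on this sign. In both cases the joint law of what is shown is free of $\sigma$.

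Let $A$ be the event that there is no probe and there are fewer than $\ell$ blanks. Its probability $\alpha$ is at least $\omega_\ell-m\gamma$. On $A$ at least $t$ shares are shown, so $\tau$ and $B$ can be read from $X$. The variables
\[
f_v=B\,\one_A\one\{\tau=v\},\qquad v\in[N],
\]
are therefore fixed orthogonal elements of $L^2(P)$, each of squared norm $\alpha/N$. By \eqref{e:bayes}, $\one_A\E[Y|X]=c\sum_v\sigma_vf_v$, which has squared norm $c^2\alpha$.

Let $\Pi$ be the projection on the span of the $p$ coordinates of $\one_A\phi$. The average of $\|\Pi\sum_v\sigma_vf_v\|^2$ over all $\sigma$ is $\sum_v\|\Pi f_v\|^2\le p\alpha/N$. Choose a $\sigma$ that does not exceed the average. In that model, restricting \eqref{e:excess} to $A$ gives
\[
\risk(\phi)-\risk^*\ge c^2\alpha(1-p/N).
\]
This is at least $\omega_\ell-\eta$ when $\kappa$ and $\gamma$ are small and $N$ is large.
\end{proof}

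\begin{proof}[Proof of Theorem \ref{t:sep}]
Take $\ell=1$, $\eps_i=1/2$, $N=1$, $\sigma_1=1$ and $t=\lceil m/2\rceil$. The upper bound is Theorem \ref{t:main}.

Let $\chi_i=-1$ if view $i$ is blank and $\chi_i=1$ otherwise, and put $\chi=B\prod_i\chi_i$. The variable $\chi_i$ is a fair sign, independent of $B$ and the other views jointly. So $\chi$ is orthogonal to every function that omits a view. Since $\|\chi\|=1$, every sum $u$ of such functions satisfies
\[
\|\E[Y|X]-u\|\ge\big|\E\big[\chi\,\E[Y|X]\big]\big| .
\]
A probe occurs with probability at most $m\gamma$, and $|Y|\le1$. By \eqref{e:bayes}, the right side is therefore at least
\[
c\,2^{-m}\Big|\sum_{j\ge t}(-1)^{m-j}\binom mj\Big|-2m\gamma
=c\,2^{-m}\binom{m-1}{t-1}-2m\gamma\ge\frac c{\sqrt{8m}}-2m\gamma .
\]
Here we used $\binom r{\lfloor r/2\rfloor}\ge2^r/\sqrt{2r+2}$. Take $\kappa$ and $\gamma$ small and apply \eqref{e:excess}.
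\end{proof}

\section{Summary}
Under the assumptions of Lu and Foster, $k$ unsupervised features can match every sum of functions that each omit a view, and not only the linear predictors. Against the Bayes predictor, the smallest relative loss that can be guaranteed is exactly $\prod_i(1-\eps_i)$, and it is $\omega_\ell$ for polynomial targets of degree $\ell$. It is attained by a signed, data dependent weighting of held-out regressions. With enough noisy views, a sampled version competes with any bounded dictionary at rate $1/n$. The exact optimality is a statement about the unlabeled distribution. We have not optimized the finite sample constants, and we do not know whether the exponential factor in Corollary \ref{c:rate} is necessary.

\end{document}
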